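\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}

\title{Function Composition Is the Only Obstruction to\\
Reversible State Tracking in Multi-Layer SSMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory a multi-layer state-space model (SSM) needs to
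track a reversible automaton. A nonlinear recurrence tracks $N$ states with
$S=\log N$ bits. We prove that the least memory of an SSM that does so at all
input lengths is $\Theta(S+\kappa)$, with absolute constants, where $\kappa$
is the total degree of the alternating composition factors on which the state
depends. The construction uses arithmetic modulo primes and the classification
of finite simple groups. The lower bound allows any depth, randomness,
time-varying parameters, unlimited post-input reasoning, and $o(n)$
interleaved thought tokens on inputs of length $n$. For real-valued SSMs and
$n\ge 2^{CS^5}$, memory $\polylog n$ is achievable exactly when the automaton
does not contain function composition on more than $\polylog n$ points.
Finally, reversibility cannot be dropped. We give an irreversible log-space
streaming task that is hard for SSMs, although it has a five-round forward
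protocol with logarithmic messages for every partition of its input.
\end{abstract}

\section{Introduction}

State-space models such as S4 and Mamba~\cite{s4,mamba} update a fixed-size
state by affine maps, which lets them be trained with parallel scans. This
restriction can cost memory. A nonlinear recurrence follows an automaton with
$N$ states using $\log N$ bits, while the general constructions for SSMs use
one coordinate per state~\cite{illusion,pd}.

Zubi\'c, Li, Wang and Scaramuzza~\cite{source} proved that an exponential gap
is sometimes unavoidable. Composing $L+3$ functions on $N$ points takes
logarithmic streaming memory, but an $L$-layer SSM of dimension $d$ and
precision $p$ needs $d^2p=\Omega(N/L^3)$. They also showed that
chain-of-thought (CoT) tokens interleaved with the input restore the full
power of streaming. Their lower bound concerns one benchmark. They ask whether
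it extends to the stored memory $dp$, whether randomness helps, and how many
thought tokens are needed. Behind these lies a more general question:
\emph{for a given streaming task, what does linearity cost, and is function
composition the only reason it can cost a lot?}

\paragraph{This work.}
We answer this question, on long inputs, for all \emph{reversible} tasks: those
in which each input letter permutes the states. They include parity, modular
counting, group word problems, shell games, and permutation puzzles.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item \textbf{A formula for the memory (Corollary~\ref{cor:formula}).}
For every reversible automaton, the optimal total memory
$\sum_\ell d_\ell p_\ell$ is $\Theta(\log N+\kappa)$. The invariant $\kappa$
counts only alternating groups. When they are absent, a stack of affine
recurrences over prime fields matches the best nonlinear recurrence up to an
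absolute constant.

\item \textbf{Function composition is the only obstruction
(Corollary~\ref{cor:dichotomy}).}
Let $k$ be the number of points in the largest composition problem that the
automaton contains. For real SSMs of polylogarithmic depth, the optimal value
of $\sum_\ell d_\ell^2p_\ell$ is $k$, up to polylogarithmic factors. This is a
converse to the lower bound of~\cite{source}.

\item \textbf{Zero or linearly many thought tokens
(Corollary~\ref{cor:cot}).}
Above a constant multiple of the memory in (i), no thought token is needed.
Below $\kappa/18$ bits, their number must grow linearly with the input length.

\item \textbf{Reversibility is necessary (Theorem~\ref{thm:irrev}).}
An irreversible streaming task can be hard for SSMs even though forward
communication gives no superlogarithmic bound for five or more layers.
\end{enumerate}

\paragraph{Techniques.}
The construction follows a chief series of the transition group. An abelian
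factor acts affinely. A factor of Lie type is tracked by storing a few vectors
of a small module, and the classification of its primitive actions shows that
this costs only a constant multiple of the information gained. For an
alternating factor, Bochert's commutator argument finds a partition that
determines the state, and we store this partition one code bit per layer. The
matching lower bound passes to an idempotent limit of the SSM's random
transitions and extracts a chain of linear groups from it.

\paragraph{Organization.}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and
definitions. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and
upper bounds. Section~\ref{sec:irrev} treats irreversible tasks, and
Section~\ref{sec:discussion} discusses scope and open problems. The appendices
contain the complete proofs.

\section{Related Work}\label{sec:related}

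\paragraph{Memory bounds for SSMs.}
The closest work is~\cite{source}. In a later paper~\cite{tools}, its authors
show that a direct realization of an $N$-state automaton, with one encoding per
state, needs total dimension $N-1$ in the worst case. We allow many encodings
per state and find the cost of each reversible automaton. Merrill et
al.~\cite{parallel} separate linear from nonlinear recurrences under
complexity assumptions.

\paragraph{Algebraic views of state tracking.}
Liu et al.~\cite{liu} simulate automata in transformers through Krohn--Rhodes
cascades and prefix products. Grazzi et al.~\cite{grazzi} track permutations
with Householder transitions. Shakerinava et al.~\cite{diag} show that a
finite-precision diagonal SSM with $L$ layers tracks a group exactly when the
group has a subnormal series of length $L$ with abelian factors. Further
algebraic analyses appear in~\cite{heo,nowak,shikder}. Our question is how the
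optimal memory compares with $\log N$, uniformly over all group actions.

\paragraph{Permutation groups and cascades.}
Turning a subgroup chain into a cascade is classical~\cite{kk,kr,en}. So is
the principle that alternating groups, and classical groups of large
dimension, account for all large primitive groups~\cite{cameron,bcp}. Order
bounds alone do not give our formula, because a group acting on $2^S$ states
can need $\Theta(S^2)$ bits per element even without alternating factors.
Our construction adapts Bochert's argument~\cite{bochert} and the wavelet
tree~\cite{wavelet}.

\paragraph{Streaming and communication.}
Extracting algebraic structure from an automaton on long streams follows the
spirit of the reduction from turnstile algorithms to linear
sketches~\cite{lnw}. Our finite-length bounds combine the affine summaries
of~\cite{source} with an induction in the style of Nisan and
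Wigderson~\cite{nw}. The irreversible example uses verifiable hints, as cheat
sheets do in query complexity~\cite{cheat}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, groups are finite and act on the right, and constants
in $O,\Omega,\Theta$ are absolute. The following model combines the real and
ring models of~\cite{source} and lets each layer choose its arithmetic.

\begin{definition}[Multi-layer SSM]\label{def:ssm}
Layer $\ell\in[L]$ has a dimension $d_\ell\ge1$, a precision $p_\ell\ge1$, and
a ring $R_\ell$, which is a field or $\Z/r^e\Z$ for a prime $r$. At most
$2^{p_\ell}$ scalars are representable, and $Z_\ell\subseteq R_\ell^{d_\ell}$
is the set of representable vectors. Starting from fixed states, with $y_{0,t}$
the token at step $t$,
\[
h_{\ell,t}=A_{\ell,t}h_{\ell,t-1}+b_{\ell,t}\in Z_\ell,
\qquad
y_{\ell,t}=\out_{\ell,t}(h_{\ell,t},y_{\ell-1,t}).
\]
The readouts are arbitrary, and $A_{\ell,t},b_{\ell,t}$ are arbitrary
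functions of $y_{\ell-1,t}$, $t$, and the input length $n$. The output is the
last $y_{L,t}$. The \emph{configuration} is $(h_{1,t},\dots,h_{L,t})$. The
\emph{total dimension}, \emph{memory}, and \emph{summary size} are
\[
D=\sum_\ell d_\ell,\qquad M=\sum_\ell d_\ell p_\ell,\qquad
B=\sum_\ell d_\ell^2p_\ell .
\]
The SSM is \emph{real} if every $R_\ell$ is $\mathbb R$, and \emph{modular} if
every $R_\ell$ is a field of prime order.
\end{definition}

After any step the model may feed itself a \emph{thought token}. Whether it
does so, and which token it chooses, is a function of the step number, the
current token, and the configuration. A thought token is \emph{interleaved} if
it precedes the last input letter. We write $\tau$ for the maximum number of
interleaved tokens on inputs of length $n$. Post-input tokens are unrestricted.
A randomized SSM is a distribution over SSMs with the same resource bounds.

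\begin{remark}[Scope of the model]
As in the reduction of~\cite{source}, the recurrence is exact, with no
rounding. Only recurrent state is charged. The tokens passed between layers
and the descriptions of the pointwise maps are free.
\end{remark}

\subsection{Reversible tasks and two invariants}

\begin{definition}[Reversible automaton]
A reversible automaton $\A$ has a set $Q$ of $N\ge2$ states, a start state
$q_0$, and an alphabet of permutations of $Q$ that includes the identity,
called the blank. All states are reachable. To \emph{track} $\A$ is to output
$q_0x_1\cdots x_n$ on input $x_1,\dots,x_n$. We write $S=\log N$, $G$ for the
group generated by the letters, and $H$ for the stabilizer of $q_0$.
\end{definition}

\begin{definition}[Composition number]\label{def:k}
The automaton \emph{contains composition on $k$ points} if there are a subgroup
$X\le G$, a surjective homomorphism $\phi:X\to\Alt(k)$, and a map
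$\psi:Q\to[k]$ such that $\psi(q_0x)$ is the image of $1$ under $\phi(x)$ for
all $x\in X$. We write $k=k(\A)$ for the largest such number, so
$2\le k\le N$.
\end{definition}

In other words, each even permutation of $[k]$ can be spelled by a word, and
tracking $\A$ on a sequence of such words evaluates their composition at $1$.

For a group $X$, let $\alpha(X)$ be the sum of $m$ over its composition factors
$\Alt(m)$ with $m\ge9$, counted with multiplicity. Then
$\alpha(X)=\alpha(Y)+\alpha(X/Y)$ for $Y\trianglelefteq X$. A subgroup is
\emph{subnormal} if it is joined to the whole group by a chain in which each
term is normal in the next.

\begin{definition}[Alternating weight]
$\kappa=\kappa(\A)$ is the minimum of $\alpha(G)-\alpha(U)$ over subnormal
subgroups $U$ of $G$ that fix some state.
\end{definition}

For example, $\kappa=0$ if $G$ is solvable, and $\kappa=N$ if $G=\Sym(Q)$ and
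$N\ge9$.

\section{Lower Bounds for Reversible Tasks}\label{sec:lower}

\begin{theorem}[Memory lower bound]\label{thm:lower}
For every reversible $\A$ and every $M_0$ there is a number $w$ with the
following property. If an SSM with $M\le M_0$ tracks $\A$ with error at most
$1/3$ at a length $n>10(\tau+1)w$, then
\[
M\ge S-1\qquad\text{and}\qquad D\ge\kappa/18 .
\]
\end{theorem}

\paragraph{Proof roadmap.}
\emph{(1) A quiet window:} on random input, some long window is unlikely to
contain a thought token. \emph{(2) An idempotent limit:} by Ramsey's theorem,
the joint transition of the SSM and $\A$ over part of this window approaches a
mixture of uniform distributions on groups. \emph{(3) A subnormal chain:} each
layer contributes one affine quotient, of weight at most $18d_\ell$. If
$18D<\kappa$, the last group in the chain fixes the configuration but moves the
state.

\medskip
The number $w$ is not explicit. The composition number gives a bound at an
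explicit length.

\begin{theorem}[Lower bound at quasi-polynomial length]\label{thm:finite}
For every reversible $\A$ there is $\Delta\le2^{O(S^5)}$ such that an $L$-layer
SSM tracking $\A$ with error at most $1/3$ at a length
$n>10(\tau+1)(L+1)\Delta$ has $B=\Omega(k/L^2)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section{Matching Upper Bounds}\label{sec:upper}

\begin{theorem}[Linearization of reversible automata]\label{thm:upper}
Every reversible $\A$ is tracked exactly, at all lengths and without thought
tokens, by a time-invariant modular SSM with $O(S)$ layers and
$M=O(S+\kappa)$.
\end{theorem}

\begin{proof}[Proof sketch]
A chief series splits the $S$ bits of the state among factors of the form
$T^j$, with $T$ simple. Permuting $j$ copies of a layer is a linear operation,
so each factor reduces to a problem about $T$ alone. If the factor carries $s$
bits of the state, we track it with $O(s+jm)$ bits when $T=\Alt(m)$ and with
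$O(s)$ bits otherwise. Appendix~\ref{app:upper} gives the details.
\end{proof}

\begin{theorem}[Real arithmetic]\label{thm:real}
For every $n\ge2$, every reversible $\A$ is tracked exactly at length $n$,
without thought tokens, by a real SSM with $O(S\log n)$ layers, $d_\ell=1$,
transitions $A_{\ell,t}\in\{0,1\}$, and $M=B=O(kS^3\log n)$.
\end{theorem}

\begin{proof}[Proof sketch]
Every large alternating factor paid for in Theorem~\ref{thm:upper} yields a
composition problem inside $\A$, so that construction has memory $O(kS^2)$. We
replace each of its layers by a prefix-product network whose layers only hold
or overwrite their state. See Appendix~\ref{app:upper}.
\end{proof}

\subsection{The memory formula and the dichotomy}

Since $M\ge D\ge1$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the main
result.

\begin{corollary}[Memory formula]\label{cor:formula}
The least $M$ for which SSMs of memory at most $M$ track $\A$ at every length,
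without interleaved tokens, is $\Theta(S+\kappa)$. This remains true if error
$1/3$ and $o(n)$ interleaved tokens are allowed.
\end{corollary}

For the word problem of a group $G$ we have $Q=G$ and
$\kappa=\alpha(G)\le\log|G|$. Hence \emph{every} finite group is tracked with
$\Theta(\log|G|)$ bits. Following $t\ge1$ labeled balls under $m$ shuffled cups
takes $\Theta(m+t\log m)$ bits, against $\Theta(t\log m)$ for a nonlinear
recurrence.

\begin{corollary}[Composition is the only obstruction]\label{cor:dichotomy}
There is an absolute constant $C$ such that the following holds for
$\log n\ge CS^5$. Some real SSM without thought tokens tracks $\A$ at length
$n$ with $O(\log^2n)$ layers and $M=B=O(k\log^2n)$. Every SSM that tracks $\A$
at this length without interleaved tokens has $B=\Omega(k/L^2)$ and
$M=\Omega(k^{1/4})$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:real}. If $L\ge N$, then $B\ge M\ge k$.
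Otherwise Theorem~\ref{thm:finite} applies, and $M^4\ge L^2B$.
\end{proof}

\subsection{The number of interleaved thought tokens}

Theorems~\ref{thm:lower} and~\ref{thm:upper} also bound the use of CoT.

\begin{corollary}\label{cor:cot}
Memory $O(S+\kappa)$ suffices with no thought tokens. With memory less than
$\kappa/18$, tracking $\A$ at length $n$ with error at most $1/3$ requires at
least $c_{\A}n-1$ interleaved tokens, where $c_{\A}>0$ depends only on $\A$.
\end{corollary}

With one thought token per letter, memory $O(S)$ always
suffices~\cite{source}.

\section{Reversible versus Irreversible Tasks}\label{sec:irrev}

In a \emph{forward protocol}~\cite{source}, players hold consecutive intervals
of the input. In each round they all speak at once, each to the players on its
right, and the last player gives the output.

\begin{theorem}[An obstruction of a different kind]\label{thm:irrev}
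For infinitely many $n$ there is a total function of $n$ letters, each of
$O(\log n)$ bits, such that:
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item a deterministic one-pass algorithm computes it with $O(\log n)$ bits;
\item for every partition into intervals, it has a deterministic five-round
forward protocol with messages of $O(\log n)$ bits;
\item every SSM that computes it with error at most $1/3$ and without
interleaved tokens has $M=\Omega(n^{1/20})$.
\end{enumerate}
\end{theorem}

By (b) and Lemma~2 of~\cite{source}, a reduction that encodes each table by its
own interval cannot embed eight-fold composition on more than $O(\log n)$
points into this task. Such reductions therefore do not explain its hardness.

\begin{proof}[Proof sketch]
We follow each table of a pointer chase with hints that give away the next
pointer. There are many short hints and one hint spread thinly among them. If
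some interval is long, its player decodes a short hint. If all intervals are
short, the players broadcast the thin hint. A small one-pass algorithm can
check the hints when it knows the pointer, but it cannot decode them
otherwise. See Appendix~\ref{app:irrev}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Choosing benchmarks.}
Group word problems cannot separate the memory of modular SSMs from that of
nonlinear recurrences by more than a constant factor. Large gaps arise only
when the task asks for a small part of a large permutation.

\paragraph{Width versus precision.}
The bound $D\ge\kappa/18$ does not involve precision. On long enough inputs, no
fixed precision compensates for too few coordinates. Theorem~\ref{thm:real}
avoids this bound because its size grows with $n$.

\paragraph{Limitations.}
The constant-factor construction uses different prime moduli in different
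layers. For real arithmetic we prove only Corollary~\ref{cor:dichotomy}, whose
bounds on $M$ match up to a polynomial. Our lower bounds for reversible tasks
need long inputs, so they do not determine $dp$ for the $(L+3)$-table instances
of~\cite{source}. We make no claim about rounded recurrences, the cost of
evaluating the readouts, or learnability.

\subsection*{Open problems}
\begin{enumerate}[leftmargin=2.4em,label=\textbf{Q\arabic*.}]
\item \textbf{Length.} From which length onward is $\Omega(S+\kappa)$ memory
necessary?
\item \textbf{Efficient readouts.} If the letters of $\A$ have small circuits,
when can the pointwise maps have small circuits too?
\item \textbf{Irreversible tasks.} Which invariant determines their SSM memory
up to a polynomial?
\end{enumerate}

\section{Conclusion}

For reversible state tracking, the memory cost of linearity is determined by
the alternating composition factors of the task. Whenever this cost is large
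compared with $S^2$, the task contains a large instance of function
composition. Irreversible tasks admit further obstructions, which forward
communication does not detect.

\appendix

\section{Deferred Proofs for the Lower Bounds}\label{app:lower}

\begin{lemma}[Affine maps on a finite set]\label{lem:affine}
Let $R$ be a field or $\Z/r^e\Z$, and let $W\subseteq R^d$ be finite and
nonempty.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item There are at most $d+1$ points of $W$ whose affine combinations include
all of $W$.
\item If $\Gamma$ is a group of permutations of $W$, each the restriction of an
affine map, then $\alpha(\Gamma)\le18d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $a_0\in W$, and let $V$ be the module generated by the differences $a-a_0$,
$a\in W$. Put $\bar V=V$ if $R$ is a field and $\bar V=V/rV$ otherwise. This is
a vector space of dimension at most $d$. Differences that form a basis of
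$\bar V$ generate $V$ by Nakayama's lemma, which proves (a).

Linear parts give a homomorphism $\Gamma\to\Aut(V)$ whose kernel consists of
translations. The kernel of $\Aut(V)\to\GL(\bar V)$ is trivial or an $r$-group.
Solvable groups do not contribute to $\alpha$, so we may assume
$\Gamma\le\GL_d(\F)$ for a field $\F$.

Choose $s\in\{2,3\}$ different from the characteristic, and let $\nu$ be the
$s$-adic valuation. A Sylow $s$-subgroup of $\Gamma$ is monomial over the
algebraic closure. Its diagonal subgroup $P$ is abelian and satisfies
$\nu(|\Gamma:P|)\le\nu(d!)\le d$. Intersecting $P$ with a composition series
gives abelian $s$-subgroups $P_i$ of the factors $T_i$, with
$\prod_i|P_i|=|P|$. Thus $\sum_i\nu(|T_i:P_i|)\le d$.

An abelian $s$-subgroup of $\Sym(m)$ induces a regular group on each orbit.
Since $a\le s^{a-1}$ for integers $a\ge1$, its order is at most
$s^{\lfloor m/s\rfloor}$. For $T_i=\Alt(m)$ with $m\ge9$, Legendre's formula
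then gives $\nu(|T_i:P_i|)\ge\lfloor m/9\rfloor\ge m/18$. Summing proves (b).
\end{proof}

A \emph{window} is an interval of input positions that excludes the last
position. It is \emph{quiet} in a run if no thought token immediately follows
any of its letters.

\begin{lemma}[Quiet window]\label{lem:window}
Suppose an SSM has error at most $1/3$. Fill $10(\tau+1)$ disjoint windows with
independent random words and the other positions with blanks. One can fix the
SSM's randomness, one window, and all letters outside it so that, with
probability at least $17/30$, this window is quiet and the output is correct.
When it is quiet, the output is a fixed function of the configuration at its
end.
\end{lemma}

\begin{proof}
At most $\tau$ windows fail to be quiet in any run. For a uniformly chosen
window, the stated event has probability at least $2/3-1/10$. Fix the other
choices by averaging. The step number at the end of a quiet window is then
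fixed, as are all later letters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:window} with windows of $w$ independent uniform letters.
The fixed suffix permutes $Q$, so we can undo it. Hence some function $F$ of
the configuration after the window equals the state after the window, with the
window quiet, with probability at least $17/30$. Because there is a blank, the
product of $w$ random letters tends to the uniform distribution on $G$.
Therefore $17/30\le2^M/N+o(1)$, and $M\ge S-1$ for large $w$.

Now suppose that there are such SSMs with $18D<\kappa$ for arbitrarily large
$w$.

\smallskip\noindent\emph{A finite monoid.}
Let $\mathcal F_\ell$ be the monoid of maps on $Z_\ell\cup\{\bot\}$ that fix
$\bot$ and agree with some affine map wherever their value is not $\bot$. Let
$\mathcal M$ be the monoid of maps on $\prod_\ell(Z_\ell\cup\{\bot\})$ that act
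on each coordinate $\ell$ by an element of $\mathcal F_\ell$ determined by the
earlier coordinates. Run the window with thought tokens suppressed. If a state
becomes unrepresentable, replace it and all higher states by $\bot$. Each
letter at each position now acts by an element of $\mathcal M$, and quiet runs
are unchanged. Extend $F$ arbitrarily.

Since $M\le M_0$, there are finitely many possibilities, up to relabeling, for
the $d_\ell$, the $\mathcal F_\ell$, the function $F$, and the configuration
and state before the window. Pass to a sequence of values of $w$ on which all
of these are the same.

\smallskip\noindent\emph{An idempotent limit.}
Let $\mu_{a,b}$ be the law, on $\mathcal M\times G$, of the joint transition
over positions $a+1,\dots,b$ of the window. Then
$\mu_{a,b}*\mu_{b,c}=\mu_{a,c}$. Partition the simplex of laws into finitely
many small cells. Color each pair $a<b$ of multiples of
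$\lfloor\sqrt w\rfloor$ by the cell of $\mu_{a,b}$. For large $w$, Ramsey's
theorem gives $a<b<c$ whose three pairs have one color. Let the cell diameter
tend to zero slowly, and pass to a subsequence on which
\[
\mu_{0,a}\to\lambda,\qquad \mu_{a,c}\to\mu,\qquad \mu_{c,w}\to\lambda'.
\]
Then $\mu*\mu=\mu$, the $G$-marginal of $\mu$ is uniform, and $F$ is correct
with probability at least $17/30$ under $\lambda*\mu*\lambda'$.

We use the structure theorem for idempotent probability measures on finite
semigroups~\cite{pym,hr}. The support $\mathcal S$ of $\mu$ is a subsemigroup,
it is the disjoint union of the groups $e\mathcal Se$ over its idempotents $e$,
and $\mu$ conditioned on any one of these groups is uniform. Every idempotent
has $G$-component $1$, so each of these groups projects onto $G$.

\smallskip\noindent\emph{A subnormal chain.}
Condition on the transitions drawn from $\lambda$ and $\lambda'$, and on the
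group $\Gamma=e\mathcal Se$ containing the middle transition $\gamma$. Let
$(z,q)$ be the configuration and state before $\gamma$. Since
$\gamma=e\gamma$, we may replace $z$ by $ze$. Then $\Gamma$ permutes the orbit
$z\Gamma$, and also its projections to the first $\ell$ coordinates.

Put $\Gamma_0=\Gamma$, and let $\Gamma_\ell$ be the kernel of the action of
$\Gamma_{\ell-1}$ on its orbit of $(z_1,\dots,z_\ell)$. The group
$\Gamma_{\ell-1}$ fixes $z_1,\dots,z_{\ell-1}$, so it acts on the last
coordinate by elements of $\mathcal F_\ell$. The orbit of that coordinate is
$\{\bot\}$ or a subset of $Z_\ell$. Lemma~\ref{lem:affine} gives
$\alpha(\Gamma_{\ell-1}/\Gamma_\ell)\le18d_\ell$.

The image $U$ of $\Gamma_L$ in $G$ is therefore subnormal, with
$\alpha(G)-\alpha(U)\le18D<\kappa$. So $U$ fixes no state. Conditioned also on
the coset $\Gamma_L\gamma$, the configuration $z\gamma$ is constant, while
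$q\gamma$ is uniform on a set of size $|qU|\ge2$. The last transition permutes
$Q$, so $F$ is correct with probability at most $1/2$. This is a contradiction.
\end{proof}

For the finite-length bounds, let $\delta(X;v)$ be the total variation distance
between $(X,v)$ and $(X,u)$, where $u$ is an independent uniform pointer. A
\emph{stage} is a random procedure that takes a pointer $v$ and produces a word
of fixed length and a new pointer $v'$, with $v'$ uniform for each $v$. It is
\emph{$(b,\varepsilon)$-opaque} if $\delta(\sigma,v;v')\le\varepsilon$ whenever
$v$ is uniform and $\sigma$ is the final memory of a one-pass algorithm that
reads the word with $b$ bits and a free clock.

\begin{lemma}[One stage per layer]\label{lem:stage}
Fix a deterministic SSM, the input before a window, and a pointer $v_0$. Fill
the window with $L+1$ successive $(4B,\varepsilon)$-opaque stages, with fresh
randomness, producing pointers $v_1,\dots,v_{L+1}$. There is a random variable
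$z$ with $\delta(z;v_{L+1})\le L\varepsilon$ that equals the configuration
after the window whenever the window is quiet.
\end{lemma}

\begin{proof}
We construct $z_\ell$, a function of the first $\ell+1$ words, with
$\delta(z_\ell;v_{\ell+1})\le\ell\varepsilon$. On quiet runs it will equal the
states of layers $1,\dots,\ell$ after stage $\ell+1$. Take $z_0$ to be empty.

For each value $z$ of $z_{\ell-1}$, define an algorithm $\mathcal P_z$ that
reads word $\ell+1$. It simulates the first $\ell-1$ layers from $z$ without
thought tokens, and so obtains the affine updates of layer $\ell$. It stores
their composite $\varphi$ through $d_\ell+1$ pairs
$(a_i,\varphi(a_i))\in Z_\ell^2$. These determine $\varphi$ on the set $W$ of
representable affine combinations of the $a_i$. Initially $\varphi$ is the
identity and $W=Z_\ell$. On an update $g$, it applies
Lemma~\ref{lem:affine}(a) to $\{a\in W:g(\varphi(a))\in Z_\ell\}$ to choose new
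points $a_i$, and stores their new images. If this set is empty, or a simulated
state is unrepresentable, it continues arbitrarily. Its memory is at most
\[
\sum_{i<\ell}d_ip_i+2(d_\ell+1)d_\ell p_\ell\le4B .
\]

Let $\sigma$ be the final memory of $\mathcal P_{z_{\ell-1}}$, and let $h$ be
the state of layer $\ell$ before stage $\ell+1$. On a quiet run, $h$ stays in
$W$, so $(h,\sigma)$ determines the required states. Let $z_\ell$ be this
function of $(h,\sigma)$, with a default value where it is undefined.

Let $\eta(z,v)\in[0,1]$ be $\delta(\sigma;v')$ for $\mathcal P_z$ on a stage
with incoming pointer $v$. Opacity says that $\eta(z,v)$ averages to at most
$\varepsilon$ over uniform $v$. Given the past, the law of stage $\ell+1$
depends only on $v_\ell$. Hence
\[
\delta(z_\ell;v_{\ell+1})
\le\delta(z_{\ell-1},h,v_\ell,\sigma;v_{\ell+1})
=\E\,\eta(z_{\ell-1},v_\ell)
\le\delta(z_{\ell-1};v_\ell)+\varepsilon .\qedhere
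\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We may assume $k\ge3$. Every directed Cayley graph of a transitive group of
degree $N$ has diameter at most $2^{O(S^5)}$~\cite[Corollary~1.3]{hs}. Using
blanks, we can thus spell all elements of $G$ by words of one length
$\Delta\le2^{O(S^5)}$. Take $X,\phi,\psi$ from Definition~\ref{def:k}. A stage
draws a uniform $\pi\in\Alt(k)$, spells a fixed preimage of $\pi$ in $X$, and
sets $v'=v\pi$.

Carlen, Lieb and Loss~\cite{cll} prove
$\E\prod_vf_v(v\pi)\le\prod_v(\E f_v^2)^{1/2}$ for uniform $\pi\in\Sym(k)$ and
nonnegative functions $f_v$ on $[k]$. Given any law on $\Sym(k)$, take $f_v^2$
to be the density of $v\pi$ under that law. The variational formula for
relative entropy shows that the relative entropies of these $k$ marginals sum
to at most twice that of the law, all with respect to uniform. Our $\pi$,
conditioned on a $b$-bit function of it, has expected relative entropy at most
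$b+1$. By the Pinsker and Jensen inequalities, the stage is
$(b,\sqrt{(b+1)/k})$-opaque.

Apply Lemma~\ref{lem:window} with windows of $L+1$ stages. A correct output
determines the pointer after the window: apply $\psi$ and undo the suffix.
Lemma~\ref{lem:stage} then gives $17/30\le1/k+L\sqrt{(4B+1)/k}$, so
$B=\Omega(k/L^2)$.
\end{proof}

\section{Deferred Proofs for the Matching Constructions}\label{app:upper}

Until the proof of Theorem~\ref{thm:upper}, $G$ and $H$ denote arbitrary groups.
Let $V=V_1\times\dots\times V_L$, where each $V_\ell$ is a nonzero vector space
over a field of prime order. A permutation of $V$ is \emph{triangular} if it
acts on each coordinate by an invertible affine map determined by the earlier
coordinates. For $H\le G$, a \emph{cover} of $(G,H)$ consists of such a $V$, a
nonempty $E\subseteq V$, a map $\rho$ from $E$ to the right cosets of $H$, and
for each $g\in G$ a triangular permutation $\hat g$ such that
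\[
E\hat g\subseteq E,\qquad \rho(v\hat g)=\rho(v)g\quad(v\in E).
\]
The map $\rho$ is necessarily onto. The \emph{depth} is $L$ and the
\emph{size} is $\log|V|$, so depth is at most size. Let $c(G,H)$ be the least
size. When we state a depth with a bound on $c$, one cover achieves both.

\begin{lemma}[Operations on covers]\label{lem:ops}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Let $f:X\to G$ be a homomorphism. If $f^{-1}(H)\le J\le X$, then
$c(X,J)\le c(G,H)$. If $f$ is onto, then $c(G,H)=c(X,f^{-1}(H))$. Depths are
preserved.
\item If $H\le X\le G$, then $c(G,H)\le c(G,X)+c(X,H)$. Depths add.
\item $c(G\wr\Sym(j),H\wr\Sym(j))\le j\,c(G,H)$. Depth is preserved.
\item If $G=HY$ with $Y$ elementary abelian and normal, then
$c(G,H)=\log|G:H|$, with depth at most one. The same size is attained whenever
$G$ is solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
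(a) Keep the points of $E$ that decode to a coset $Hf(x)$, and decode them to
$Jx$. For the second claim, choose a preimage of each $g$.

(b) This is the Krasner--Kaloujnine construction~\cite{kk}. Fix representatives
$r_\omega$ of the cosets $\omega$ of $X$. Concatenate the two covers, and
decode $(v_1,v_2)$ as $\rho_2(v_2)r_\omega$, where $\omega=\rho_1(v_1)$. Let
$g$ act on $v_1$ as before, and on $v_2$ as
$r_\omega g\,r_{\omega g}^{-1}\in X$ does. Where $\rho_1$ is undefined, leave
$v_2$ unchanged.

(c) Take $j$ copies of the cover, and let $V_\ell^j$ be layer $\ell$. Acting on
each copy and then permuting the copies is triangular.

(d) The cosets $Hv$, $v\in Y$, form the vector space $Y/(H\cap Y)$. The element
$hy$ sends $Hv$ to $H(h^{-1}vh)y$, which is an affine map. For solvable $G$,
apply this with (a) and (b) to the chain $HG_i$, where $(G_i)$ is a chief
series.
\end{proof}

\begin{lemma}[Reduction to one simple factor]\label{lem:product}
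Let $X=HY$, where $Y=T_1\times\dots\times T_j$ is a nonabelian minimal normal
subgroup with simple factors $T_a$. Put $T=T_1$ and $W=H\cap T$. Then
$c(X,H)\le2j\,c(\Aut T,W)$, with twice the depth.
\end{lemma}

\begin{proof}
The group $H$ permutes the factors transitively. Identify each $T_a$ with $T$
through conjugation by an element of $H$. Then $H\cap T_a$ corresponds to $W$,
so $W^j\le H$. Conjugation on $Y$ gives a homomorphism
$\theta:X\to\Aut(T)\wr\Sym(j)$.

The external semidirect product $\tilde X=H\ltimes Y$ has two homomorphisms to
this wreath product, sending $(h,y)$ to $\theta(h)$ and to $\theta(hy)$. Let
$J$ consist of the elements whose two images both lie in $W\wr\Sym(j)$. By
Lemma~\ref{lem:ops}(a)--(c), $c(\tilde X,J)\le2j\,c(\Aut T,W)$. If
$(h,y)\in J$, then $\theta(y)\in W\wr\Sym(j)$, so $y\in W^j$ and $hy\in H$.
Apply Lemma~\ref{lem:ops}(a) to the surjection $(h,y)\mapsto hy$.
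\end{proof}

\begin{lemma}[Alternating factors]\label{lem:alt}
In Lemma~\ref{lem:product}, suppose $T=\Alt(m)$ with $m\ge9$, and $H\ne X$.
Then $c(X,H)\le8\log|X:H|+9jm$, with depth $O(\log|X:H|)$. Every layer is some
$\F_2^d$ with $d\le jm$, updated by coordinate permutations and translations.
\end{lemma}

\begin{proof}
Join two points of $[m]$ if a $3$-cycle in $W$ moves both. Let
$C_1,C_2,\dots$ be the connected components, in order of decreasing size.
Three-cycles with connected supports generate the alternating group on their
union, so $\prod_i\Alt(C_i)\le W$. Put $\Lambda=\sum_i|C_i|\log i$.

\smallskip\noindent\emph{Storing the partition.}
Label the points of $C_i$ with the Elias code of $i$, a prefix-free binary code
of length $2\lfloor\log i\rfloor+1$. Let $P_s\le\Sym(m)$ be the group
preserving the labels truncated to $s$ bits. Then $P_{s-1}$ permutes the points
whose labels have length at least $s$, and $P_s$ is the stabilizer of their
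vector of $s$th bits. The orbit of this vector is a one-layer cover of
$(P_{s-1},P_s)$. These layers have total size at most $m+2\Lambda$ and end at
$\prod_i\Sym(C_i)$. One more layer, of at most $m$ bits, records the signs.
Since $\Aut T=\Sym(m)$, Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:alt}
c(X,H)\le4jm+4j\Lambda ,
\end{equation}
with depth $O(\log m)$ and layers of the stated form. By minimality, $Y$ acts
faithfully on the cosets of $H$, so $m\le|X:H|$.

\smallskip\noindent\emph{Bounding $\Lambda$.}
Write the $C_i$ as the rows of a left-justified array. The permutations
preserving every column form a group of order $\prod_ii^{|C_i|}=2^\Lambda$. Let
$K\le\Sym(m)^j$ be the product of $j$ copies of this group, acting on a set
$\Omega$ of $jm$ points. Put $P=K\cap(H\cap Y)$. Then
\[
|K:P|\le|\Sym(m)^j:H\cap Y|=2^j|X:H| .
\]
A $3$-cycle in $H\cap Y$ is supported in one row, so $P$ contains no $3$-cycle.

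We now use Bochert's argument. Let $I\subseteq\Omega$ be minimal such that only
the identity of $P$ fixes $I$ pointwise. Thus
$P\cap\Sym(\Omega\setminus I)=1$. Suppose that $g\in P\cap\Sym(I)$ moves a
point $a$. By minimality, some $h\in P$ moves $a$ and no other point of $I$.
The supports of $g$ and $h$ meet only in $a$, so their commutator is a
$3$-cycle, which is impossible. Hence $P\cap\Sym(I)=1$ as well. Applying
$u!\,v!\ge2^{-u-v}(u+v)!$ to each column gives
\[
|K:P|^2\ge|K\cap\Sym(I)|\cdot|K\cap\Sym(\Omega\setminus I)|\ge2^{-jm}|K| .
\]
So $j\Lambda\le jm+2j+2\log|X:H|$. Substitute this into~\eqref{eq:alt}.
\end{proof}

For the other simple groups we use these consequences of the classification.
Let $T$ be nonabelian and simple, and let $\mu(T)$ be the least index of a
proper subgroup.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item $\Out(T)$ is solvable, and $|\Out(T)|\le\mu(T)$
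\cite[Chapter~5]{kl}, \cite[Lemma~2.7]{ag}.
\item With finitely many exceptions, a non-alternating $T$ is of Lie type. It
is then a central quotient of some $\hat T\le\GL_d(q)$, where the module is the
natural one if $T$ is classical and $d\le248$ otherwise. Moreover,
$\log|T|=\Theta(d^2\log q)$ and $\log\mu(T)=\Omega(d\log q)$
\cite[Chapter~5]{kl}.
\item Let $W$ be a point stabilizer in the classical socle $T$ of a primitive
almost simple group. Either $|T|\le|T:W|^5$, or the action is a subspace
action~\cite{ls,burness}; see also~\cite[Section~3]{hlm}. In a subspace action,
$W$ is one of the following.
\begin{enumerate}[label=(\arabic*)]
\item The stabilizer of a subspace, which is arbitrary in the linear case and
otherwise totally singular, nondegenerate, or a nonsingular line.
\item In the linear case, the stabilizer of two subspaces of complementary
dimensions.
\item $\mathrm O_d^\pm(q)$ inside $\mathrm{Sp}_d(q)$, with $q$ even.
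\end{enumerate}
\item (O'Nan--Scott~\cite{lps}.) Let $T^j$ be a minimal normal subgroup of a
primitive group. Either the degree is at least $|T|^{j/2}$, or it equals
$|T:W|^j$, where the point stabilizer $W$ in one factor $T$ is also the point
stabilizer in the socle of a primitive almost simple group.
\end{enumerate}

\begin{lemma}[All other simple groups]\label{lem:lie}
There is an absolute constant $C\ge1$ with the following property. Let $T$ be a
nonabelian simple group other than $\Alt(m)$, $m\ge9$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Every $J\le T$ has $\alpha(J)\le C\log\mu(T)$.
\item If $W=1$, or $W$ is a point stabilizer in the socle $T$ of a primitive
almost simple group, then $c(\Aut T,W)\le C\log|T:W|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every pair has a cover by permutation matrices, so finitely many groups can be
absorbed into $C$. Take $\hat T,d,q$ from (F2). A subgroup $J$ is a quotient of
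a subgroup of $\GL_d(q)$, so $\alpha(J)\le18d$ by Lemma~\ref{lem:affine}. This
proves (a).

By (F1) and Lemma~\ref{lem:ops}, $c(\Aut T,T)\le\log\mu(T)$. It remains to
bound $c(T,W)$. One layer of size $td\log q$ stores the images under $\hat T$
of $t$ vectors, or of $t$ linear functionals, because $\F_q$-linear maps are
linear over the prime field. Taking a basis gives
$c(T,W)\le d^2\log q=O(\log|T|)$. This settles the cases in which $d$ is
bounded or $|T|\le|T:W|^5$. By (F3), only subspace actions with large $d$
remain.

In cases (1) and (2), let $t$ be the smaller of the dimension and codimension
of a subspace involved. Store a basis of each subspace or of its annihilator,
whichever is shorter. The stabilizer of these data maps into $W$, so
$c(T,W)\le2td\log q$. The standard orbit sizes~\cite[Section~4.1]{kl} give the
following lower bounds on $|T:W|$:
\[
\begin{array}{ll}
q^{t(d-t)}&\text{in the linear case,}\\
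q^{t(d-2t)+t(t-1)/2}&\text{for a totally singular subspace,}\\
\Omega(q^{t(d-t)-1})&\text{for a nondegenerate subspace or nonsingular line.}
\end{array}
\]
As $t\le d/2$, each is at least $q^{td/5}$ for large $d$.

In case (3), $W$ is the stabilizer of a quadratic form that polarizes to the
symplectic form. These forms make up an affine space over $\F_2$ with $q^d$
points, on which $T$ acts affinely. So $c(T,W)\le d\log q=O(\log\mu(T))$.
\end{proof}

Subgroups of a Lie-type factor can have new alternating factors. The next
induction charges them to the part of the state already recovered.

\begin{proposition}\label{prop:main}
If $X=HY$ with $Y\trianglelefteq X$, then
$c(X,H)\le22C\log|X:H|+9\alpha(Y)$, with depth $O(\log|X:H|)$.
\end{proposition}

\begin{proof}
We use induction on $|Y|$, and may assume $H\ne X$. If some
$Y'\trianglelefteq X$ satisfies $1<Y'<Y$, apply the hypothesis to
$(X/Y',HY'/Y')$ with $Y/Y'$, and to $(HY',H)$ with $Y'$. Both terms of the
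bound add, as do the depths. So let $Y$ be minimal normal.
Lemma~\ref{lem:ops}(d) handles abelian $Y$, and Lemma~\ref{lem:alt} handles
$Y=\Alt(m)^j$ with $m\ge9$.

Otherwise $Y=T^j$ with $T$ as in Lemma~\ref{lem:lie}. Choose a maximal subgroup
$X_1$ of $X$ containing $H$, and put $s=\log|X:X_1|$. Since $Y\not\le X_1$, the
group $Y$ embeds as a minimal normal subgroup in the primitive action on the
cosets of $X_1$. In both cases of (F4), Lemmas~\ref{lem:product}
and~\ref{lem:lie}(b) give
\[
c(X,X_1)\le4Cs,\qquad j\log\mu(T)\le2s .
\]
Here we use $c(\Aut T,W)\le c(\Aut T,1)$ in the first case. This cover has
depth at most $4Cs$.

The group $Y_1=Y\cap X_1$ has a normal series whose $j$ factors embed in $T$.
Thus $\alpha(Y_1)\le Cj\log\mu(T)\le2Cs$. Since $X_1=HY_1$ and $|Y_1|<|Y|$,
induction gives
\[
c(X,H)\le4Cs+22C\log|X_1:H|+18Cs=22C\log|X:H| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
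Return to the groups $G,H$ of $\A$. Fix a chief series
$G=G_0>G_1>\dots>G_r=1$, and put
\[
Y_i=G_{i-1}/G_i,\qquad J_i=(H\cap G_{i-1})G_i/G_i .
\]
Then $|HG_{i-1}:HG_i|=|Y_i:J_i|$, and these indices multiply to $N$. Call a
simple direct factor of a nonabelian $Y_i$ \emph{active} if it is not contained
in $J_i$. Let $\kappa'$ be the sum of $\alpha$ over all active factors.

The product of the active factors of $Y_i$ is normal in $HG_{i-1}/G_i$, and
together with $HG_i/G_i$ it generates that group. Apply
Proposition~\ref{prop:main} to this product, or to $Y_i$ when $Y_i$ is abelian.
Concatenating the covers gives
\begin{equation}\label{eq:cover}
c(G,H)\le22CS+9\kappa',\qquad\text{with depth }O(S).
\end{equation}

To see that $\kappa'\le\kappa$, let $U$ be subnormal and fix a state. After
conjugation, $U\le H$. The group $U_i=(U\cap G_{i-1})G_i/G_i$ is subnormal in
$Y_i$ and lies in $J_i$. If $Y_i$ is nonabelian, $U_i$ is therefore a product
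of inactive factors. Since $\alpha(U)=\sum_i\alpha(U_i)$, we get
$\alpha(G)-\alpha(U)\ge\kappa'$.

Finally, we turn the cover into an SSM. Start from a point that decodes to $H$,
and let layer $\ell$ pass on $(x_t,h_{1,t},\dots,h_{\ell,t})$. The triangular
permutation $\hat x_t$ is invertible on each initial segment of coordinates.
So the input of layer $\ell$ determines the previous states of the lower
layers, and hence the affine map that layer $\ell$ must apply. The last readout
applies $\rho$. Rounding precisions up to integers at most doubles the size.
\end{proof}

\begin{lemma}[Active factors contain composition]\label{lem:embed}
$\kappa'=O(kS^2)$.
\end{lemma}

\begin{proof}
Write a nonabelian $Y_i$ as $T_1\times\dots\times T_j$. Let $C_a^+$ be the
projection to $T_a$ of the elements of $J_i$ that are trivial in all
coordinates before $a$. Define $C_a^-$ in the same way with the coordinates
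after $a$. Then
\[
\prod_a|T_a:C_a^+|=\prod_a|T_a:C_a^-|=|Y_i:J_i| .
\]
Commutators of elements of the two kinds lie in $J_i\cap T_a$. As $T_a$ is
perfect, an active $T_a$ must have $C_a^+$ or $C_a^-$ proper. So there are at
most $2S$ active factors in all. It suffices to prove $k\ge\lfloor m/S\rfloor$
for each active $T_a=\Alt(m)$ with $m\ge\max\{10,4S\}$.

By symmetry, suppose that $C_a^+$ is proper. Let $X$ be the preimage in $G$ of
$T_a\times\dots\times T_j$, and let $\phi:X\to T_a$ be the projection. Then
$\phi(X\cap H)=C_a^+$ has index at most $N<\binom mu$, where
$u=\lfloor S\rfloor+1\le m/2$.

By~\cite[Theorem~5.2A]{dm}, for $m\ge10$ a subgroup of $\Alt(m)$ of index less
than $\binom mu$ either has index $\frac12\binom m{m/2}$, or lies between the
pointwise and setwise stabilizers of a set of size less than $u$. The first
index exceeds $2^{m/4}\ge N$. So $C_a^+$ preserves a set $I$ with $|I|\le S$,
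and $I$ is nonempty because $C_a^+$ is proper.

Arrange points of $[m]$ in $k'=\lfloor m/|I|\rfloor$ rows of length $|I|$, with
$I$ as the first row. Permuting the rows embeds $\Alt(k')$ in $T_a$. For $x$ in
the preimage of this subgroup, let $\psi(q_0x)$ be the number of the row
$I\phi(x)$. This is well defined because $\phi(X\cap H)$ preserves $I$. Thus
$k\ge k'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
By~\eqref{eq:cover} and Lemma~\ref{lem:embed}, our modular SSM has $O(S)$
layers and memory $O(kS^2)$. We claim that a layer of size $s$ draws its
updates from a group of order $2^{O(Ss)}$. A layer not produced by
Lemma~\ref{lem:alt} has $s=O(S)$, and its full affine group has order at most
$2^{s(s+1)}$. A layer from Lemma~\ref{lem:alt} uses a group of order at most
$2^ss!$, where $s\le jm\le\log|G|\le N^2$. This proves the claim.

Let $\gamma_1,\dots,\gamma_n$ be the updates of one layer. Cut time into
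aligned blocks of length $2^i$, and let $P_{i,t}$ be the product of the updates
from the start of the block containing $t$ up to $t$. Thus $P_{0,t}=\gamma_t$.
One scalar real layer computes $P_{i+1,t}$ from $P_{i,t}$. It overwrites its
state with an integer code for $P_{i,t}$ when $t\equiv2^i\pmod{2^{i+1}}$, and
holds its state at all other times. It outputs $P_{i,t}$ in the first half of
each block of length $2^{i+1}$, and the stored element times $P_{i,t}$ in the
second half.

After $\lceil\log n\rceil$ such layers, each of precision $O(Ss)$, we have
$\gamma_1\cdots\gamma_t$ and hence the state of the modular layer. Replace the
modular layers in order, passing their tokens along.
\end{proof}

\section{Deferred Proof for Irreversible Tasks}\label{app:irrev}

\begin{proof}[Proof of Theorem~\ref{thm:irrev}]
Fix $R\ge2$, put $m=R^3$, and take pointers in $\Z_m$. A stage lists
\[
f,\ \ s_0,\ \ U_1,\ u_0(1),\ \ U_2,\ u_0(2),\ \ \dots,\ \ U_R,\ u_0(R),\ \
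(j_0,y_0),
\]
where the \emph{unit} $U_r$ lists $s_r,u_r,(j_r,y_r)$. Here $f$ and $s_r,u_r$
for $r\ge1$ are tables of maps $\Z_m\to\Z_m$, while $s_0:\Z_m\to[R]$ and
$u_0:[R]\to\Z_m$. Each table entry and each pair is one letter. The stage sends
a pointer $v$ to $v'=f(v)$. It is \emph{valid} if
\[
j_r=s_r(v')\quad\text{and}\quad y_r=u_r(j_r)+v'\qquad(0\le r\le R).
\]
The input consists of $R$ stages and an end marker, so $n=\Theta(R^5)$. The
first pointer is $0$. The output is the last pointer if all stages are valid,
and a rejection symbol otherwise.

\smallskip\noindent\textbf{(a) Streaming.}
Store the position, a rejection flag, and the registers
\[
v,\quad v',\quad s_0(v'),\quad s_r(v'),\quad u_0(s_0(v')),\quad u_r(s_r(v')),
\]
where $r$ is the current unit. Each index is known before its table begins.

\smallskip\noindent\textbf{(b) Forward protocols.}
In round one, each player reports on the last two stages that its interval
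meets. If it holds a whole unit of the stage, it sends $y_r-u_r(j_r)$ for one
such unit. Otherwise it holds at most one entry of $u_0$ from that stage. It
then sends that entry and the pair $(j_0,y_0)$, if it holds them.

Consider a player that meets stage $i+1$. Every other player that meets stage
$i$ lies to its left and has reported on stage $i$. So this player knows either
a decoded unit, or all of $u_0$ together with $(j_0,y_0)$. If the first $i$
stages are valid, it learns the pointer entering stage $i+1$.

In the next three rounds, each player reports on the stage and unit in which
its interval ends. It sends the following entries when it holds them: $f(v)$ in
round two, $s_0(v')$ and $s_r(v')$ in round three, and the corresponding
entries of $u_0$ and $u_r$ in round four. Each index after $v$ is an earlier
entry of the same stage or unit, so the player holds it or has received it.
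Every player now knows the registers of (a) at the start of its interval,
provided that the preceding stages are valid.

In round five, each player runs (a) on its interval and announces whether a
test failed. The first invalid stage, if there is one, is detected. If there is
none, the last player has the correct pointer.

\smallskip\noindent\textbf{(c) Hardness.}
Draw all tables of a stage uniformly and independently, and choose the pairs
that make it valid. We show that this stage is $(b,10\sqrt{b/R})$-opaque.

We use the usual indexing bound. Let a uniform table $u$ with $t$ entries, a
uniform index $j$, and side information $E$ be independent. If $\sigma$ is a
$b$-bit function of $(u,E)$, then $\sum_iI(u(i);\sigma\mid E)\le b$. By
Pinsker's inequality, replacing $u(j)$ by a fresh uniform value changes the law
of $(E,\sigma,j,u(j))$ by at most $\sqrt{b/t}$.

Let $v$ be uniform. In the procedure that generates the stage, replace the
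results of the lookups by fresh uniform values, one at a time, in the order
\[
f(v),\ s_0(v'),\ s_1(v'),\ u_1(j_1),\ \dots,\ s_R(v'),\ u_R(j_R),\ u_0(j_0).
\]
The tables in the word stay unchanged. For each replacement, let $\sigma$ be
the algorithm's memory just after the last entry of the table concerned. Let
$E$ consist of the other letters read so far, together with those of
$v,v',j_0,u_0$ that are already determined and are not the index, table, or
result of this lookup. We regard $u_0$ as drawn at the start.

The table, the index, and $E$ are independent. In particular, the earlier pairs
reveal nothing about $v'$, because each has become a fresh index and a fresh
value added to $v'$. The rest of the experiment uses the table only through
$\sigma$ and the result of the lookup. So the indexing bound applies at every
step, and the law of the final memory together with $(v,v')$ changes in total
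by at most
\[
(2R+2)\sqrt{b/m}+\sqrt{b/R}\le5\sqrt{b/R}.
\]
At the end, $v'$ is uniform and independent of $v$ and the whole word. The
triangle inequality gives the claimed opacity.

If $L\ge R$, then $M\ge R$. Otherwise fix the SSM's randomness and all but the
last $L+1$ stages so that it still succeeds with probability at least $2/3$.
Lemma~\ref{lem:stage} gives $2/3\le1/m+10L\sqrt{4B/R}$. Hence
$M^4\ge L^2B=\Omega(R)$, and $M=\Omega(n^{1/20})$.
\end{proof}

\end{document}
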